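\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools,booktabs}
\usepackage[sf,bf]{titlesec}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\sumK}{\sum_{k=1}^K}
\newcommand{\dotp}[2]{\langle #1,#2\rangle}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[proposition]{Assumption}

\title{\sffamily Completing the Square:\\ A Short Convergence Proof for AdAdaGrad}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lau, Liu and Kolar showed that AdaGrad-Norm, with batch sizes chosen by the norm test or the augmented inner product test, reaches a squared gradient norm of $O(1/(K\delta^2))$ within $K$ iterations with probability at least $1-\delta$. Their theorem covers smooth nonconvex objectives and every step size. Its main difficulty is that the adaptive step size depends on the current stochastic gradient. We give a one-page proof that never estimates the resulting bias. After a square is completed in the descent inequality, the noise enters through a single nonnegative term, and in that term the current step size can be replaced by the previous one. The same identity bounds the AdaGrad accumulator. We recover the theorem with a constant that contains no logarithms and never exceeds the original. The argument also yields the companion theorems for coordinate-wise AdaGrad and for $(L_0,L_1)$-smooth objectives.
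\end{abstract}

\section{Introduction}

Adaptive gradient methods choose step sizes from the observed gradients, and adaptive sampling methods choose batch sizes from their variance. The AdAdaGrad schemes of \citet{lau2024} do both. The main result of that paper, its Theorem~6, is an $O(1/K)$ rate for the scalar scheme AdAdaGrad-Norm, with explicit constants and no restriction on the step size.

The obstacle to such a result is that the update divides the stochastic gradient $g_k$ by $\sqrt{v_k}$, where $v_k=v_{k-1}+\|g_k\|^2$. The first-order term $-\dotp{\nabla F(x_k)}{g_k}/\sqrt{v_k}$ of the descent inequality therefore has a correlated numerator and denominator. One would like to replace $v_k$ by $v_{k-1}$, but the numerator can have either sign, so the replacement creates an error term. The simplest earlier proof that we know is that of \citet{wang2023}, and the proof of \citet{lau2024} has the same structure. Its first stage bounds the error term by the increments of an auxiliary function. Its second stage controls $v_K$ by solving an inequality of the form $y\le a+b\log y$.

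\subsection{Contributions}

We replace both stages by an argument based on the identity
\begin{equation}\label{eq:square}
 -2\dotp{G}{g}=\frac1\tau\|g-\tau G\|^2-\tau\|G\|^2-\frac1\tau\|g\|^2 ,
\end{equation}
where $G$ is the gradient, $g$ is its estimate and $\tau\ge1$ is determined by the sampling test. Each term on the right has a role. The first is nonnegative, so replacing its denominator $\sqrt{v_k}$ by $\sqrt{v_{k-1}}$ gives an upper bound with no error term. Its conditional mean is at most $(\tau-1)\|G\|^2$, which the second term outweighs. The third term, summed along the run, bounds $\sqrt{v_K}$.

This proves the main theorem of \citet{lau2024} for both tests and all parameter values, including its stated constant (Theorem~\ref{thm:main} and Corollary~\ref{cor:lau}). Small changes prove their other two theorems, one of them for a larger range of step sizes (Theorems~\ref{thm:coord} and~\ref{thm:gen}). No result from the literature on adaptive methods is assumed.

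\paragraph{Scope.}
As in \citet{lau2024}, the guarantees concern the exact tests, under which the noise is purely multiplicative. \citet{wang2023} also allow additive noise, which we do not treat.

\section{Related Work}

We review the sampling tests, the existing analyses and the origins of the ideas that we use.

\subsection{Adaptive Sampling Methods}

The norm test is due to \citet{byrd2012} and the augmented inner product test to \citet{bollapragada2018}. \citet{lau2024} pair them with AdaGrad \citep{duchi2011,mcmahan2010} and AdaGrad-Norm \citep{streeter2010}. \citet{ostroukhov2024} also combine adaptive batch sizes with adaptive step sizes.

\subsection{Convergence Results of Adaptive Gradient Methods}

Nonconvex analyses of AdaGrad-Norm usually introduce a surrogate step size that is known before $g_k$ is drawn, and then bound the error of the substitution \citep{ward2020,faw2022,faw2023}. \citet{wang2023} do so with the auxiliary function $\|\nabla F(x_k)\|^2/\sqrt{v_k}$ and obtain the rate $O(1/(K\delta^2))$ under strong growth. \citet{jin2024} start from a similar estimate and derive stability and rates in expectation. More recent analyses address other noise models. \citet{gratton2026} assume a cumulative variance bound involving the step lengths, and \citet{jiang2027} studies i.i.d.\ additive noise with heavy tails.

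\subsection{Origins of the Ingredients}

With $\tau=1$, identity \eqref{eq:square} is standard in the study of inexact gradient steps; see, e.g., \citet{li2021}. That a rescaled unbiased estimator has relative error below one is familiar from gradient compression \citep{beznosikov2023}. From \citet{wang2023} we keep the use of smoothness to compare consecutive gradients, at a cost of $\sum_k\|g_k\|^2/v_k^{3/2}$. \citet{gratton2026} also bound the accumulator by a descent term $\sum_k\|g_k\|^2/\sqrt{v_k}$, and \citet{jiang2027} also removes adaptive weights path by path. What we add is the observation that \eqref{eq:square}, with $\tau$ matched to the test, handles the correlation and the accumulator at once.

\section{Problem Formulation}

\subsection{Notation}

The Euclidean inner product and norm on $\RR^d$ are $\dotp{\cdot}{\cdot}$ and $\|\cdot\|$. The $j$th coordinate of a vector $u_k$ is $u_{k,j}$. We write $\calF_k$ for the $\sigma$-algebra generated by the run before the $k$th batch is drawn, and $\Ex_k$ for expectation given $\calF_k$. Young's inequality means $2ab\le a^2/t+tb^2$ for $t>0$.

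\subsection{Problem Setting}

The objective $F(x)=\frac1n\sum_{i=1}^n f(x;\xi_i)$ is an average of continuously differentiable losses, with $F^\star\coloneqq\inf F>-\infty$. The starting point $x_1$ is deterministic, and $\Delta\coloneqq F(x_1)-F^\star$. At iteration $k$ a batch $\mathcal B_k$ of $\calF_k$-measurable size $b_k$ is drawn, and we set
\[
 G_k\coloneqq\nabla F(x_k),\qquad g_k\coloneqq\frac1{b_k}\sum_{i\in\mathcal B_k}\nabla f(x_k;\xi_i).
\]
The sampling is unbiased: $\Ex_k[g_k]=G_k$.

\section{Adaptive Sampling Methods}

We recall the exact variance tests and the updates in the form analyzed by \citet{lau2024}.

\subsection{Norm Test}

For $\eta\in(0,1)$, the \emph{norm test} requires
\begin{equation}\label{eq:norm}
 \Ex_k\|g_k-G_k\|^2\le\eta^2\|G_k\|^2 .
\end{equation}
The \emph{coordinate-wise norm test} requires $\Ex_k(g_{k,j}-G_{k,j})^2\le\eta^2G_{k,j}^2$ for every $j$. For both we put $\tau\coloneqq1+\eta^2$.

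\subsection{Inner Product Test}

Here the samples in $\mathcal B_k$ are i.i.d.\ given $\calF_k$. Let $h_k$ be the gradient at $x_k$ of one sampled loss. For $\vartheta,\nu>0$ and $G_k\ne0$, the \emph{augmented inner product test} requires
\begin{equation}\label{eq:inner}
 \frac1{b_k}\Ex_k\bigl(\dotp{h_k}{G_k}-\|G_k\|^2\bigr)^2\le\vartheta^2\|G_k\|^4,
 \qquad
 \frac1{b_k}\Ex_k\Bigl\|h_k-\frac{\dotp{h_k}{G_k}}{\|G_k\|^2}G_k\Bigr\|^2\le\nu^2\|G_k\|^2 .
\end{equation}
For this test we put $\tau\coloneqq1+\vartheta^2+\nu^2$.

\subsection{Adaptive Gradient Updates}

Given constants $\alpha>0$ and $v_0>0$, AdaGrad-Norm iterates
\begin{equation}\label{eq:update}
 v_k=v_{k-1}+\|g_k\|^2,\qquad x_{k+1}=x_k-\alpha g_k/\sqrt{v_k}.
\end{equation}
AdaGrad applies this rule to each coordinate, starting from constants $v_{0,j}>0$:
\begin{equation}\label{eq:coord}
 v_{k,j}=v_{k-1,j}+g_{k,j}^2,\qquad x_{k+1,j}=x_{k,j}-\alpha g_{k,j}/\sqrt{v_{k,j}}.
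\end{equation}
With batch sizes chosen by a test, these methods are called AdAdaGrad-Norm and AdAdaGrad.

\section{Convergence Analysis}

Each result uses one of two smoothness assumptions.

\begin{assumption}[$L$-Lipschitz smoothness]\label{ass:L}
There is $L>0$ with $\|\nabla F(x)-\nabla F(y)\|\le L\|x-y\|$ for all $x,y$.
\end{assumption}

\begin{assumption}[$(L_0,L_1)$-smoothness]\label{ass:gen}
There are $L_0,L_1\ge0$ with $\|\nabla F(x)-\nabla F(y)\|\le(L_0+L_1\|\nabla F(x)\|)\|x-y\|$ for all $x,y$.
\end{assumption}

The tests enter the analysis only through a bound on the square in \eqref{eq:square}.

\begin{proposition}\label{prop:tests}
The norm test implies
\begin{equation}\label{eq:noise}
 \Ex_k\|g_k-\tau G_k\|^2\le\tau(\tau-1)\|G_k\|^2 .
\end{equation}
So does the augmented inner product test, on the event $G_k\ne0$. The coordinate-wise norm test implies \eqref{eq:noise} in each coordinate.
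\end{proposition}

For unbiased $g_k$, inequality \eqref{eq:noise} is equivalent to the strong growth condition $\Ex_k\|g_k\|^2\le\tau\|G_k\|^2$.

\paragraph{Comparison with existing proofs.}
Table~\ref{tab:compare} lists the tasks in the earlier proof and how each is handled here.

\begin{table}[ht]
\centering\small
\caption{Ingredients of the two proofs.}\label{tab:compare}
\begin{tabular}{p{0.21\textwidth}p{0.43\textwidth}p{0.26\textwidth}}
\toprule
Task & \citet{wang2023}; \citet{lau2024} & This paper\\
\midrule
Correlation of $g_k$, $v_k$ & A lemma bounding an error term cubic in $g_k$, through a conditional Cauchy--Schwarz inequality and an auxiliary function & $v_k\ge v_{k-1}$\\[1mm]
Index shift & Smoothness and $\sum\|g_k\|^2/v_k^{3/2}\le2/\sqrt{v_0}$ & The same\\[1mm]
Second-order term & A logarithmic sum & Absorbed by \eqref{eq:square}\\[1mm]
Size of $v_K$ & Strong growth again, Jensen's inequality, and a lemma solving $y\le a+b\log y$ & Read off from \eqref{eq:square}\\[1mm]
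Conclusion & Cauchy--Schwarz and Markov inequalities & Markov's inequality\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Convergence Results}

\begin{theorem}[AdaGrad-Norm]\label{thm:main}
Let Assumption~\ref{ass:L} hold and let $\tau\ge1$. Run \eqref{eq:update} with any $\alpha>0$ and any $\calF_{k+1}$-measurable vectors $g_k$ satisfying \eqref{eq:noise}. Fix $K\ge1$, $\delta\in(0,1)$ and $\rho>1$, and put
\[
 B\coloneqq\frac{2\Delta}{\alpha}+\frac{(\tau-1)\|G_1\|^2+2\rho\tau^2L^2\alpha^2}{\sqrt{v_0}} .
\]
With probability at least $1-\delta$,
\[
 \sumK\|\nabla F(x_k)\|^2\le\frac{1}{1-\rho^{-1}}\left(\frac{B\sqrt{v_0}}{\delta}+\frac{2\tau B^2}{\delta^2}\right).
\]
\end{theorem}

Comparing constants gives Theorem~6 of \citet{lau2024}, which is the outer inequality below.

\begin{corollary}[AdAdaGrad-Norm]\label{cor:lau}
Let Assumption~\ref{ass:L} hold, and run \eqref{eq:update} with any $\alpha>0$ and with test \eqref{eq:norm} or test \eqref{eq:inner} satisfied at every iteration. Take $K,\delta,\rho,B$ as in Theorem~\ref{thm:main}, and let
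\begin{gather*}
 c_1\coloneqq\frac{2}{\alpha(1-\rho^{-1})}\left(\Delta+\frac{\tau\alpha\|G_1\|^2}{2\sqrt{v_0}}+\frac{\tau L^2\alpha^3(1+\rho\tau)}{\sqrt{v_0}}-\frac{L\alpha^2}{2}\log v_0\right),\\
 c_1^+\coloneqq\max\{c_1,0\},\qquad c_2\coloneqq\frac{L\alpha}{1-\rho^{-1}},\qquad c_3\coloneqq2\sqrt{v_0}+2\tau c_1^++8\tau c_2\log(\tau c_2+1).
\end{gather*}
With probability at least $1-\delta$,
\[
 \min_{k\le K}\|\nabla F(x_k)\|^2\le\frac{B(\sqrt{v_0}+2\tau B)}{(1-\rho^{-1})K\delta^2}\le\frac{c_3(c_1^++2c_2\log c_3)}{K\delta^2}.
\]
\end{corollary}

The parameter $\rho$ is kept only to allow this comparison, and the reader may take $\rho=2$.

\paragraph{Biased gradients.}
Theorem~\ref{thm:main} does not require $\Ex_k[g_k]=G_k$. Suppose that a possibly biased $g_k$ satisfies \eqref{eq:norm}, and take $\tau=1/(1-\eta^2)$ instead of $1+\eta^2$. Then $\eta^2\tau^2=\tau(\tau-1)$, so \eqref{eq:norm} is exactly \eqref{eq:noise} for the objective $F/\tau$. Applying the theorem to that objective shows that the norm test gives the rate $O(1/(K\delta^2))$ without unbiasedness.

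\medskip
The next two statements contain Theorems~8 and~9 of \citet{lau2024}.

\begin{theorem}[AdAdaGrad]\label{thm:coord}
Let Assumption~\ref{ass:L} hold, and run \eqref{eq:coord} with any $\alpha>0$ and with the coordinate-wise norm test satisfied at every iteration. There is a constant $C$ such that, for all $K\ge1$ and $\delta\in(0,1)$, we have $\min_{k\le K}\|\nabla F(x_k)\|^2\le C/(K\delta^2)$ with probability at least $1-\delta$.
\end{theorem}

\begin{theorem}[$(L_0,L_1)$-smooth AdAdaGrad-Norm]\label{thm:gen}
Let Assumption~\ref{ass:gen} hold, and run \eqref{eq:update} with $\alpha\tau L_1\le1/4$ and with test \eqref{eq:norm} or test \eqref{eq:inner} satisfied at every iteration $k\le K$. Then $\min_{k\le K}\|\nabla F(x_k)\|^2\le C/(K\delta^2)$ with probability at least $1-\delta$, where $C$ depends on neither $K$ nor $\delta\in(0,1)$.
\end{theorem}

\paragraph{Range of step sizes.}
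The hypotheses of \citet[Theorem~9]{lau2024} imply $\alpha\tau L_1\le\omega/(2\rho_1)$ for some $\omega,\rho_1>0$ with $2\omega<1-\rho_1^{-1}$. This forces $\alpha\tau L_1<\rho_1^{-1}(1-\rho_1^{-1})/4\le1/16$, so Theorem~\ref{thm:gen} covers every step size allowed there.

\subsection{Outlines of Proofs}

The proof of Theorem~\ref{thm:main} studies one random variable,
\begin{equation}\label{eq:Z}
 Z\coloneqq\sumK\frac{(1-\rho^{-1})\|G_k\|^2+\|g_k\|^2/(2\tau)}{\sqrt{v_k}} .
\end{equation}
Inserting \eqref{eq:square} into the descent inequality gives $\Ex Z\le B$. On every path, the $g_k$ terms of $Z$ bound the denominators, and the $G_k$ terms then bound $\sum_k\|G_k\|^2$. Markov's inequality finishes the proof. In Theorems~\ref{thm:coord} and~\ref{thm:gen} the remainder is larger, and half of $Z$ absorbs the excess. Appendix~\ref{app:proofs} contains the complete proofs.

\section{Concluding Remarks}

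Under the exact sampling tests, the dependence of the AdaGrad step size on the current gradient can be handled by monotonicity, once the noise is written as a square centered at $\tau\nabla F(x_k)$. The proof relies on the mean of this square being proportional to $\|\nabla F(x_k)\|^2$. An additive variance $\sigma^2$ would leave a multiple of $\sigma^2\sum_k v_{k-1}^{-1/2}$, which needs a separate estimate. We also leave open whether the factor $\delta^{-2}$ can be reduced by an equally short argument.

\appendix
\titleformat{\section}{\normalfont\Large\bfseries\sffamily}{Appendix \thesection.}{0.5em}{}

\section{Proofs of Main Text}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:tests}}

Both tests give $\Ex_k\|g_k-G_k\|^2\le(\tau-1)\|G_k\|^2$. For the norm test this is the definition. For the other test, use independence and split $h_k-G_k$ into its components parallel and orthogonal to $G_k$, as in \citet{bollapragada2018}:
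\[
 \Ex_k\|g_k-G_k\|^2
 =\frac1{b_k}\Ex_k\left[\frac{(\dotp{h_k}{G_k}-\|G_k\|^2)^2}{\|G_k\|^2}+\Bigl\|h_k-\frac{\dotp{h_k}{G_k}}{\|G_k\|^2}G_k\Bigr\|^2\right]\le(\vartheta^2+\nu^2)\|G_k\|^2 .
\]
By unbiasedness,
\[
 \Ex_k\|g_k-\tau G_k\|^2=\Ex_k\|g_k-G_k\|^2+(\tau-1)^2\|G_k\|^2\le\tau(\tau-1)\|G_k\|^2 .
\]
The last computation applies equally to a single coordinate. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Write $s_k\coloneqq\sqrt{v_k}$, $e_k\coloneqq\|g_k-\tau G_k\|^2/\tau$ and $r_k\coloneqq L\|x_{k+1}-x_k\|=L\alpha\|g_k\|/s_k$. Steps have length at most $\alpha$, so each $x_k$ is bounded, and by \eqref{eq:noise} all expectations below are finite. Smoothness gives
\begin{equation}\label{eq:smooth}
 \frac2\alpha\bigl(F(x_{k+1})-F(x_k)\bigr)\le\frac{-2\dotp{G_k}{g_k}+r_k\|g_k\|}{s_k},
 \qquad \|G_{k+1}\|\le\|G_k\|+r_k ,
\end{equation}
the first being the usual descent inequality.

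\paragraph{Step 1: complete the square.}
Insert \eqref{eq:square} and $r_k\|g_k\|\le\|g_k\|^2/(2\tau)+\tau r_k^2/2$ into the descent inequality, and sum over $k$. Since $e_k\ge0$, we have $e_k/s_k\le e_k/s_{k-1}$, and so
\begin{equation}\label{eq:step1}
 \sumK\frac{\tau\|G_k\|^2+\|g_k\|^2/(2\tau)}{s_k}\le\frac{2\Delta}{\alpha}+\sumK\frac{e_k}{s_{k-1}}+\frac\tau2\sumK\frac{r_k^2}{s_k}.
\end{equation}

\paragraph{Step 2: take expectations.}
As $s_{k-1}$ is $\calF_k$-measurable, \eqref{eq:noise} and a shift of the index give
\[
 \Ex\sumK\frac{e_k}{s_{k-1}}\le\Ex\sumK\frac{(\tau-1)\|G_k\|^2}{s_{k-1}}
 \le\frac{(\tau-1)\|G_1\|^2}{s_0}+\Ex\sumK\frac{(\tau-1)(\|G_k\|+r_k)^2}{s_k}.
\]
Expand the last square, use $2(\tau-1)\|G_k\|r_k\le\rho^{-1}\|G_k\|^2+\rho(\tau-1)^2r_k^2$, and substitute into the expectation of \eqref{eq:step1}. The coefficient of $\|G_k\|^2/s_k$ remaining on the left is $\tau-(\tau-1)-\rho^{-1}=1-\rho^{-1}$. The coefficient of $r_k^2/s_k$ on the right is $\tau/2+(\tau-1)+\rho(\tau-1)^2\le\rho\tau^2$. Thus the variable $Z$ of \eqref{eq:Z} satisfies
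\begin{equation}\label{eq:step2}
 \Ex Z\le\frac{2\Delta}{\alpha}+\frac{(\tau-1)\|G_1\|^2}{s_0}+\rho\tau^2\,\Ex\sumK\frac{r_k^2}{s_k}.
\end{equation}
It follows that $\Ex Z\le B$, because $r_k^2/s_k=L^2\alpha^2\|g_k\|^2/s_k^3$ and
\begin{equation}\label{eq:integral}
 \sumK\frac{\|g_k\|^2}{s_k^3}=\sumK\frac{v_k-v_{k-1}}{v_k^{3/2}}\le\int_{v_0}^\infty t^{-3/2}\,\mathrm dt=\frac2{s_0}.
\end{equation}

\paragraph{Step 3: remove the weights.}
Every denominator in $Z$ is at most $s_K$. Hence $2\tau Z\ge(s_K^2-s_0^2)/s_K\ge s_K-s_0$, and
\begin{equation}\label{eq:step3}
 (1-\rho^{-1})\sumK\|G_k\|^2\le Zs_K\le Z(s_0+2\tau Z).
\end{equation}
By Markov's inequality, $Z\le B/\delta$ with probability at least $1-\delta$. \qed

\subsection{Proof of Corollary~\ref{cor:lau}}\label{app:cor}

Test \eqref{eq:inner} is not defined at stationary points, so replace $g_k$ by $0$ from the first index with $G_k=0$ onward. Whether $g_k$ is replaced is determined by $\calF_k$, and $\min_{k\le K}\|G_k\|^2$ is unchanged. By Proposition~\ref{prop:tests}, the modified run satisfies \eqref{eq:noise} at every iteration. Theorem~\ref{thm:main} now gives the first inequality.

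The second inequality is a comparison of constants. Put $\kappa\coloneqq1/(1-\rho^{-1})>1$ and $m\coloneqq\tau c_2$. Term by term, $c_1^+\ge c_1\ge\kappa B-2c_2\log s_0$. Since $\log t\le t$ and $4m\le(m+1)^2$,
\[
 c_3\ge2s_0+2\tau B-4m\log\frac{s_0}{(m+1)^2}\ge s_0+2\tau B .
\]
In particular $c_3\ge s_0$, so $c_1^++2c_2\log c_3\ge\kappa B$. Multiplying the two bounds gives $c_3(c_1^++2c_2\log c_3)\ge\kappa B(s_0+2\tau B)$. \qed

\subsection{Proof of Theorem~\ref{thm:coord}}

Let $s_{k,j}\coloneqq\sqrt{v_{k,j}}$ and $r_k\coloneqq L\|x_{k+1}-x_k\|$. Steps have length at most $\alpha\sqrt d$, so expectations are again finite. Since $L|x_{k+1,j}-x_{k,j}|\le r_k$, smoothness gives
\[
 \frac2\alpha\bigl(F(x_{k+1})-F(x_k)\bigr)\le\sum_{j=1}^d\frac{-2G_{k,j}g_{k,j}+r_k|g_{k,j}|}{s_{k,j}},
 \qquad |G_{k+1,j}|\le|G_{k,j}|+r_k .
\]
By Proposition~\ref{prop:tests}, Steps~1 and~2 apply to each summand. With $\rho=2$, and with sums over $k\le K$ and $j\le d$, they yield
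\[
 \Ex Z\le A+2\tau^2\,\Ex\sum_{k,j}\frac{r_k^2}{s_{k,j}},
\]
where now
\[
 Z\coloneqq\sum_{k,j}\frac{G_{k,j}^2+g_{k,j}^2/\tau}{2s_{k,j}},\qquad
 A\coloneqq\frac{2\Delta}\alpha+(\tau-1)\sum_j\frac{G_{1,j}^2}{s_{0,j}} .
\]
Put $\Gamma\coloneqq\sum_j1/s_{0,j}$ and $M\coloneqq2\tau^2L^2\alpha^2\Gamma$. By Young's inequality $M/s\le1/(4\tau)+\tau M^2/s^2$ and by \eqref{eq:integral} in each coordinate,
\[
 2\tau^2\sum_{k,j}\frac{r_k^2}{s_{k,j}}\le2\tau^2\Gamma\sum_k r_k^2=M\sum_{k,j}\frac{g_{k,j}^2}{s_{k,j}^2}\le\frac Z2+2\tau M^2\Gamma .
\]
Hence $\Ex Z\le B'\coloneqq2A+4\tau M^2\Gamma$. As in Step~3, $s_{K,j}\le s_{0,j}+2\tau Z$ for every $j$, so $\sum_k\|G_k\|^2\le2Z(\max_js_{0,j}+2\tau Z)$. Markov's inequality gives the claim with $C=2B'(\max_js_{0,j}+2\tau B')$. \qed

\subsection{Proof of Theorem~\ref{thm:gen}}

As in Appendix~\ref{app:cor}, we may assume \eqref{eq:noise} for all $k\le K$. Redefine $r_k\coloneqq(L_0+L_1\|G_k\|)\|x_{k+1}-x_k\|$. Assumption~\ref{ass:gen} gives
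\[
 \|\nabla F(x_k+t(x_{k+1}-x_k))-G_k\|\le tr_k\qquad(0\le t\le1).
\]
Integrating along the step gives the first inequality in \eqref{eq:smooth}, and $t=1$ gives the second. The derivation of \eqref{eq:step2} used smoothness only through \eqref{eq:smooth}, so \eqref{eq:step2} still holds.

Take $\rho=2$. We have $r_k\le L_0\alpha\|g_k\|/s_k+L_1\alpha\|G_k\|$ and $\alpha\tau L_1\le1/4$. Together with \eqref{eq:integral}, this gives
\[
 2\tau^2\sumK\frac{r_k^2}{s_k}\le4\tau^2L_0^2\alpha^2\sumK\frac{\|g_k\|^2}{s_k^3}+\frac14\sumK\frac{\|G_k\|^2}{s_k}\le\frac{8\tau^2L_0^2\alpha^2}{s_0}+\frac Z2 .
\]
Therefore
\[
 \Ex Z\le B''\coloneqq\frac{4\Delta}\alpha+\frac{2(\tau-1)\|G_1\|^2+16\tau^2L_0^2\alpha^2}{s_0}.
\]
Inequality \eqref{eq:step3} and Markov's inequality give the claim with $C=2B''(s_0+2\tau B'')$. \qed

\end{document}
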